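# Near Initialization, Robust Generalization Pays for Every Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks that stay within Frobenius distance $R$ of a spectrally bounded initialization generalize at margin $\gamma$ from $\tilde O(R^2/\gamma^2)$ examples, with only logarithmic dependence on the width $m$. We settle whether this guarantee extends to $\ell_2$ adversarial perturbations: it does not. Once the attack radius exceeds a constant multiple of the margin, the worst-case sample complexity of finding a robust network in this class is $\tilde\Theta(mR^2/\gamma^2)$. The lower bound holds even when the norms, the margin and the attack radius are absolute constants. It applies to every algorithm that stays within a fixed multiple of the distance $R$, including adversarial training. We also show that a learner allowed to leave the class needs only $\tilde O(R^2/\gamma^2)$ examples. Ordinary two-layer networks therefore separate proper from improper robust learning. The lower bound uses an initialization that checks a probabilistically checkable proof supplied by the attacker.

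## 1 Introduction

Small input perturbations can change the predictions of a neural network [28]. Adversarial training [19] removes much of this vulnerability on the training set, but the resulting robustness often transfers poorly to test data [25, 26]. A basic question is whether the same class of networks needs more data under the robust loss than under the standard loss. For $\ell_\infty$ attacks, a dependence on the dimension appears even for linear predictors, because the attack and the weights are measured in mismatched norms [32]. For $\ell_2$ attacks it disappears in the linear case [3, 15], and recent robust bounds for networks match their standard counterparts [30, 31]. This suggests that, at a positive margin, Euclidean robustness might cost nothing statistically.

Two-layer networks are the natural test, since their standard sample complexity is known. Answering a question of Vardi, Shamir and Srebro [29], Daniely and Granot [8] proved that it is controlled by the spectral norm of the initialization and the Frobenius distance travelled from it. The width enters only through logarithms. It has remained open whether the robust loss admits such a bound.

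We prove that it does not. A robust prediction involves a minimum over perturbations, and this minimum acts as an existential quantifier. One hidden layer cannot decode a long message stored in its trained weights, but it can check a proof about that message which the attacker writes into the perturbation. Our contributions are the following:

- We prove that proper robust learning of two-layer ReLU networks near a worst-case initialization needs $\tilde\Omega(mR^2/(\gamma^2\varepsilon))$ examples to reach error $\varepsilon$. This is tight up to logarithmic factors.
- We deduce that the adversarial Rademacher complexity of the class can exceed its standard Rademacher complexity by a factor $\tilde\Omega(\sqrt m)$.
- We give an improper learner that needs $\tilde O(R^2/(\gamma^2\varepsilon))$ examples for every initialization.

## 2 Related Work

**Robust Generalization.** Separations between robust and standard learning are known for $\ell_\infty$ attacks [26, 32], and for linear classifiers without a positive robust margin [7]. For networks, Awasthi, Frank and Mohri [3] bound the adversarial Rademacher complexity in terms of the network size or of combinatorial quantities. The spectrally normalized bounds of [10, 30, 31] depend on the width, either explicitly or through $\ell_1$-type matrix norms.

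**Distance From Initialization.** Bounds in terms of reference matrices go back to [4]. For two-layer networks, the width dependence was reduced or removed in [8, 17, 20]. The closest lower bounds are those of Daniely and Granot [8] and Magen and Shamir [20]. Both concern the standard loss and replace the activation with a specially constructed Lipschitz function that does not act coordinate-wise.

**Proper and Improper Learning.** Montasser, Hanneke and Srebro [22] constructed abstract classes of finite VC dimension that are robustly learnable only improperly. The final averaging step of our lower bound follows theirs. Our improper learner uses their reduction from robust to online learning [23].

**Verifiers Inside Networks.** Encoding clauses with ReLUs is standard in hardness proofs for network verification [14], and verification circuits have been planted in networks as backdoors [12]. Using proofs of proximity to certify a single message bit comes from relaxed locally decodable codes [5].

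To our knowledge, ours is the first separation of this kind for norm-bounded ReLU networks with Euclidean perturbations and a constant robust margin. It is information-theoretic and uses no hardness assumption.

## 3 Robust Learning Near Initialization

We first define the class of networks and then the learning problem.

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The function $\sigma(z)=\max(z,0)$ acts coordinate-wise. Tildes hide factors polylogarithmic in $m$, $R/\gamma$ and the sample size.

**Problem Setup.** A network of width $m$ is
$$f_{W,v}(x)=\langle v,\sigma(Wx)\rangle,\qquad W\in\mathbb R^{m\times m},\quad v,x\in\mathbb R^m .$$
An *initialization* is a pair $\theta^0=(W^0,v^0)$ with $\|W^0\|\le1$ and $\|v^0\|\le1$. We study the class
$$\mathcal H(\theta^0,R)=\{f_{W,v}:\ \|W-W^0\|_F\le R,\ \|v-v^0\|\le R\}.$$
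Examples $(x,y)$ satisfy $\|x\|\le1$ and $y\in\{\pm1\}$. Throughout, $0<\gamma\le R\le1$ and $0\le r\le1$.

### 3.2 Robust Sample Complexity

At attack radius $r$, the robust margin of a network $f$ and the robust error of a predictor $h$ are
$$\mathsf M_rf(x,y)=\min_{\|\delta\|\le r}yf(x+\delta),\qquad \operatorname{err}_r(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists\,\|\delta\|\le r:\ yh(x+\delta)\le0\big].$$

**Definition 1 (Robust learning).** A distribution $\mathcal D$ is *$(r,\gamma)$-realizable* if some $f^*\in\mathcal H(\theta^0,R)$ has $\mathsf M_rf^*\ge\gamma$ almost surely. A possibly randomized learner *succeeds with $n$ examples* if, on every such $\mathcal D$, it returns $h$ with $\operatorname{err}_r(h)\le\varepsilon$ with probability at least $2/3$. It is *proper* if always $h\in\mathcal H(\theta^0,R)$.

## 4 On the Cost of Staying Near Initialization

Our main result grants the learner two advantages. It may move $\lambda$ times farther than the target network, and it is tested against an attack that is $\lambda$ times weaker, as in tolerant robust learning [2].

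**Theorem 2.** *There is an absolute constant $\kappa$ such that, for every $\lambda\ge1$, there is $c>0$ with the following property. Suppose that*
$$m\ge1/c,\qquad R,r\le c,\qquad \gamma\le c\min(R,r),\qquad R^2/\gamma^2\le m/\log^\kappa m,\qquad \varepsilon\le1/32 .$$
*Then there is an initialization $\theta^0$ such that, for every learner that maps*
$$n\le \frac{c\,mR^2}{\gamma^2\varepsilon\log^\kappa m}$$
*examples to a network $\hat f\in\mathcal H(\theta^0,\lambda R)$, some $(r,\gamma)$-realizable distribution gives $\operatorname{err}_{r/\lambda}(\hat f)>\varepsilon$ with probability greater than $1/2$.*

Appendix A contains the proof. When $R$, $r$ and $\gamma$ are constants, the bound is linear in the width up to logarithms. At the largest permitted value of $R/\gamma$, it reaches the number of parameters up to logarithms.

The main ingredient is the following lemma. In it, $i$ indexes a data point, $u$ is the change in the pre-activations caused by training, and $\xi$ is the attack.

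**Lemma 3.** *There is an absolute constant $\kappa_0$ such that, for every $\Lambda\ge1$, there is $B\ge1$ with the following property. For every power of two $N\ge B$ there are $P\le BN\log^{\kappa_0}N$, a matrix $A\in\mathbb R^{P\times P}$ and vectors $\omega,b_0,\dots,b_N\in\mathbb R^P$, with $\|A\|,\|\omega\|\le\frac12$, all $\|b_i\|\le B$, and $b_1,\dots,b_N$ pairwise orthogonal, for which the functions*
$$F_i(\xi,u)=\langle\omega,\sigma(A\xi+b_0+b_i+u)\rangle,\qquad i\in[N],$$
*satisfy:*

*(i) For every $Y\subseteq[N]$ with $|Y|\le N/B$, there is $u_Y$ with $\|u_Y\|\le1$ such that $F_i(\xi,u_Y)\ge1/B$ for all $i\in Y$ and all $\xi$.*

*(ii) For every $u$ with $\|u\|\le\Lambda$, at least $N/2$ indices $i$ admit a $\xi$ with $\|\xi\|\le B$ and $F_i(\xi,u)\le-1/B$.*

The lemma is proved in Appendix B. It says that training can protect any set containing a small constant fraction of the points, but can never protect more than half of them. The learner must therefore find out which points occur, and a small sample does not reveal this.

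A routine covering argument shows that Theorem 2 is tight.

**Lemma 4.** *For every initialization, some proper learner succeeds with $O(mR^2/(\gamma^2\varepsilon))$ examples.*

Theorem 2 also limits what uniform convergence can give. With independent uniform signs $\zeta_j$, the adversarial Rademacher complexity is
$$\mathfrak R_{n,r}=\mathbb E\sup_{f\in\mathcal H(\theta^0,R)}\frac1n\sum_{j=1}^n\zeta_j\,\mathsf M_rf(x_j,y_j).$$

**Corollary 5.** *Under the hypotheses of Theorem 2 with $\lambda=1$, let $n=\lfloor32c\,mR^2/(\gamma^2\log^\kappa m)\rfloor$. For some initialization and some distribution,*
$$\mathfrak R_{n,r}\ge\gamma/100=\tilde\Omega\big(R\sqrt{m/n}\big),\qquad\text{while}\qquad \mathfrak R_{n,0}=\tilde O\big(R/\sqrt n\big).$$

Both statements are proved in Appendix C.

**The Role of the Attack Radius.** Every network in the class is $4$-Lipschitz. If $r\le\gamma/8$, a standard margin above $\gamma/2$ therefore certifies robustness, and the standard bounds apply. The factor $m$ appears once the radius exceeds this certified radius by a constant factor.

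**The Role of the Initialization.** For each label, the robust margin is a $2$-Lipschitz function of $Wx$. If $W^0=0$, then $\|W\|_F\le R$, and Theorem 2 of [20] gives a sample complexity independent of $m$. The dependence on the width is thus caused by the initialization, even though its spectral norm is at most one.

## 5 Extension to Improper Learners

The factor $m$ disappears when the learner may output an arbitrary predictor.

**Theorem 6.** *For every initialization and every $r\le1$, some improper learner succeeds with $\tilde O(R^2/(\gamma^2\varepsilon))$ examples.*

The proof is in Appendix D. It rests on a sequential version of the standard two-layer bound. A *tree* of depth $T$ is a sequence of points $x_t=x_t(\zeta_1,\dots,\zeta_{t-1})$, $t\in[T]$, indexed by signs.

**Lemma 7.** *For every initialization and every tree of depth $T$ in the unit ball,*
$$\mathbb E_\zeta\sup_{f\in\mathcal H(\theta^0,R)}\frac1T\sum_{t=1}^T\zeta_tf(x_t)=O\!\left(\frac{R\log^{3/2}(2mT)}{\sqrt T}\right).$$

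For constant $\varepsilon$, and with the other parameters in the range of Theorem 2, the worst-case sample complexities are as follows.

| Attack radius | Proper | Improper |
|---|---|---|
| $r\le\gamma/8$ | $\tilde O(R^2/\gamma^2)$ | $\tilde O(R^2/\gamma^2)$ |
| $\gamma/c\le r\le c$ | $\tilde\Theta(mR^2/\gamma^2)$ | $\tilde O(R^2/\gamma^2)$ |

## 6 Conclusion & Limitations

The norm of the initialization and the distance from it control standard generalization of two-layer networks, but not robust generalization. Proper robust learning costs an extra factor of the width, and improper learning avoids it.

Our initialization is a worst-case one. This matches the scope of the upper bounds in [4, 8, 20], but we make no claim about Gaussian initialization. As in [22], the hard distributions use a single label, and the difficulty lies in identifying the points that need protection. The improper learner is not computationally efficient. We have not optimized the constants or the logarithmic factors.

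---

# Supplementary Material

## A Proof of Theorem 2

Apply Lemma 3 with $\Lambda=2\lambda$, and put $\kappa=\kappa_0+2$. In this section, $O(\cdot)$ hides constants depending only on $\lambda$, and $c$ is taken small enough in terms of them.

Let $N$ be the largest power of two not exceeding $m/\log^{\kappa_0+1}m$. Let $k\ge 1$ be the largest power of two for which $\rho:=R/(2\sqrt k)\ge2B\gamma$. Then
$$2B\gamma\le\rho\le3B\gamma,\qquad \frac{R^2}{36B^2\gamma^2}\le k\le\frac{2N}{\log m}.\tag{1}$$
We use $P+4k$ neurons and $k+N+P$ input coordinates. Both numbers are at most $m$, and we pad with zeros.

**Step 1: the initialization.** Write an input as $x=(p,q,\xi)\in\mathbb R^k\times\mathbb R^N\times\mathbb R^P$. The data points are
$$x_{t,i}=\tfrac12(e_t,e_i,0),\qquad t\in[k],\ i\in[N],$$
all with label $+1$. Let $H$ be a $k\times k$ Hadamard matrix with entries $\pm1$. The initialization has three groups of neurons.

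| Group | Pre-activations | Output weights |
|---|---|---|
| Main ($P$ neurons) | $A\xi+2\rho\big(\sum_tp_t\big)b_0+2\rho\sum_iq_ib_i$ | $\omega$ |
| First guard ($2k$ neurons) | $\pm\sqrt R\,p_t$ | $2B\rho/\sqrt R$ |
| Second guard ($2k$ neurons) | $\pm\rho\,(Hp)_t/\sqrt{Rk}$ | $-2B\sqrt{R/k}$ |

Since $2\rho\sqrt k=R$ and $b_1,\dots,b_N$ are orthogonal, the main weights have spectral norm at most $\frac12+2BR$. The input weights of the guards have spectral norm $O(\sqrt R)$, and their output weights have norm $O(\sqrt R)$. Hence $\|W^0\|,\|v^0\|\le1$.

Together the guards output $2B\rho\,\Gamma(p)$, where
$$\Gamma(p)=\|p\|_1-\|Hp\|_1/k\ \ge\ \|p\|_1-\|p\|,\qquad \Gamma(e_t/2)=0 .$$

**Step 2: small sets can be protected.** Let $Y_1,\dots,Y_k\subseteq[N]$ have size at most $N/B$. Define $f^*$ by adding $2\rho\sum_tp_tu_{Y_t}$ to the main pre-activations. This change has Frobenius norm at most $2\rho\sqrt k=R$, so $f^*\in\mathcal H(\theta^0,R)$.

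Take $i\in Y_t$ and a perturbation $\delta=(\delta',\delta'',\xi)$ with $\|\delta\|\le r$. At $x_{t,i}+\delta$, the main neurons output $\rho F_i(\xi/\rho,u_{Y_t}+e)$, where
$$e=2\sum_{t'}\delta'_{t'}(b_0+u_{Y_{t'}})+2\sum_j\delta''_jb_j,\qquad\|e\|\le4B\|\delta'\|_1+2Br .$$
The function $F_i$ is $\frac12$-Lipschitz in $u$. By Lemma 3(i), the main output is therefore at least $\rho(1/B-2B\|\delta'\|_1-Br)$.

For $p=e_t/2+\delta'$ we have $\|p\|_1\ge\frac12+\|\delta'\|_1-2r$ and $\|p\|\le\frac12+r$. Thus $\Gamma(p)\ge\|\delta'\|_1-3r$. Adding the two contributions gives
$$f^*(x_{t,i}+\delta)\ge\rho(1/B-7Br)\ge\rho/(2B)\ge\gamma .\tag{2}$$

**Step 3: every network leaves many points vulnerable.** Let $f\in\mathcal H(\theta^0,\lambda R)$ have weights $W=W^0+\Delta$ and $v^0+w$. Call $x_{t,i}$ *vulnerable* if $f<0$ somewhere within distance $r/\lambda$ of it. We show that at least $kN/8$ points are vulnerable.

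Let $\Delta'_t$ and $\Delta''_i$ be the columns of $\Delta$ belonging to $p_t$ and $q_i$. Let $w_t$ be the entry of $w$ at the guard neuron with pre-activation $+\sqrt R\,p_t$. By Markov's inequality, at least $k/2$ indices $t$ satisfy
$$\|\Delta'_t\|^2+w_t^2\le4\lambda^2R^2/k=16\lambda^2\rho^2,\tag{3}$$
and at least $3N/4$ indices $i$ satisfy
$$\|\Delta''_i\|\le2\lambda R/\sqrt N=4\lambda\rho\sqrt{k/N}.\tag{4}$$

Fix $t$ satisfying (3), and let $u$ be the restriction of $\Delta'_t/(2\rho)$ to the main neurons. Then $\|u\|\le2\lambda=\Lambda$. By Lemma 3(ii), at least $N/4$ indices $i$ both satisfy (4) and admit a $\xi$ with $\|\xi\|\le B$ and $F_i(\xi,u)\le-1/B$.

For such an $i$, put $\tilde x=x_{t,i}+(0,0,\rho\xi)$. By (1), this perturbation has norm at most $3B^2\gamma\le r/\lambda$. Moreover,
$$\|\Delta\tilde x-\Delta'_t/2\|=O\big(\rho(\sqrt{k/N}+R)\big),\qquad\|\Delta\tilde x\|=O(\rho).$$
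We split $f(\tilde x)=\langle v^0,\sigma(W\tilde x)\rangle+\langle w,\sigma(W\tilde x)\rangle$ and bound each part.

- In the first term, the main neurons contribute at most $-\rho/B+O(\rho(\sqrt{k/N}+R))$.
- In the first term, the guards contribute at most $O(\sqrt R)\|\Delta\tilde x\|=O(\rho\sqrt R)$, because their total output is zero when $\Delta=0$.
- The second term is within $\lambda R\|\Delta\tilde x\|=O(\rho R)$ of $\langle w,\sigma(W^0\tilde x)\rangle$. In $\sigma(W^0\tilde x)$, the main group has norm $O(\rho)$ and the second guard has norm $O(\rho/\sqrt R)$. The first guard has one nonzero entry, equal to $\sqrt R/2$, which is multiplied by $w_t=O(\rho)$. So the second term is $O(\rho\sqrt R)$.

Hence $f(\tilde x)\le\rho\big(-1/B+O(\sqrt R+\sqrt{k/N})\big)$. By (1), this is negative for small $c$, which proves the claim.

**Step 4: the distribution.** Let $h=\lfloor N/B\rfloor$. For each *slot* $(t,a)\in[k]\times[h]$, draw an independent uniform index $I_{t,a}\in[N]$. To sample from $\mathcal D_I$, choose a uniform slot with probability $32\varepsilon$ and the slot $(1,1)$ otherwise, and return $(x_{t,I_{t,a}},+1)$. By (2), every $\mathcal D_I$ is $(r,\gamma)$-realizable.

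The expected number of distinct slots seen in $n$ examples is at most $1+32\varepsilon n$. By (1) and the bound on $n$, this is at most $kh/64$. So with probability at least $3/4$, at most $kh/16$ slots are seen.

Condition on such a sequence of slots, on the indices in them, and on the learner's randomness. This fixes $\hat f$, while the indices in the unseen slots remain independent and uniform. By Step 3, the number of unseen slots holding a vulnerable point is a sum of independent Bernoulli variables with mean at least $kh/8-kh/16=kh/16$. By Chebyshev's inequality, it exceeds $kh/32$ with probability at least $1-256/(kh)\ge9/10$. In that case $\operatorname{err}_{r/\lambda}(\hat f)>\varepsilon$.

Averaged over $I$, the failure probability is at least $27/40$. Hence it exceeds $1/2$ for some fixed $I$. ∎

## B Proof of Lemma 3

The vector $u_Y$ will mark a set $S_Y$ that encodes $Y$. The attacker pays a penalty for each marked position that it fails to cover with a mask $M$. It must also prove that its mask is allowed at the point $i$. We construct the allowed masks, the verifier and the penalty in turn, and then check the norms.

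In this section, $O(\cdot)$ hides constants depending only on $\Lambda$, exponents of logarithms are absolute, and $N$ is sufficiently large. We use three published results.

**Fact A (list decoding [13]).** Given $J$ distinct points of $\mathbb F_q^2$ and $s\le q$, all polynomials of degree less than $s$ that pass through more than $\sqrt{sJ}$ of the points can be listed by a Boolean circuit of size polynomial in $q$.

**Fact B (multipoint evaluation [11]).** For $N$ a power of two, a polynomial of degree less than $N$ over $\mathbb F_N$ can be evaluated at all points of the field by a Boolean circuit of size $N\operatorname{polylog}N$.

**Fact C (short proofs of proximity [6, 9]).** There is an absolute constant $\eta\in(0,1]$ with the following property. For every satisfiable Boolean circuit $\Phi$ of size $S$, counting inputs, there is a 3-CNF formula with $S\operatorname{polylog}S$ clauses, in the inputs of $\Phi$ and auxiliary variables, such that:

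- every input accepted by $\Phi$ extends to a satisfying assignment;
- if an input has relative Hamming distance $\delta$ from the set of accepted inputs, every extension of it violates at least an $\eta\delta$ fraction of the clauses.

Fact C is Dinur's assignment tester of quasilinear size, with each constant-size constraint rewritten as a constant number of clauses.

### B.1 Allowed masks

Let $K$ be the least power of two with $K\ge8\Lambda^2$, and set
$$\ell_0=64K,\qquad\ell=4\ell_0,\qquad\alpha=1/(2\ell_0).$$
Write $N=2^s$ and identify $[N]$ with $\mathbb F_N$. Fix $T\subseteq\mathbb F_N$ of size $N/(4\ell)$, and put $d_0=|T|/4$.

Let $q$ be the least power of two with $q\ge2\ell s$. Fix a surjective $\mathbb F_2$-linear map $\pi$ from $\mathbb F_q$ onto a space $\Sigma$ of size $1/\alpha$. For $z\in\mathbb F_N$, let $g_z\in\mathbb F_q[X]$ be the polynomial whose $s$ coefficients are the bits of $z$.

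The ground set is $T\times\mathbb F_q\times\mathbb F_q\times\Sigma$, which we identify with $[L]$. Its size is a power of two, and $Ns\le L=O(Ns^2)$.

Let $Y\subseteq\mathbb F_N$ have $|Y|\le N/(128\ell^2)$. Choose a polynomial $p_Y$ of degree at most $|Y|$ with $p_Y(i)=i^{d_0}$ for all $i\in Y$, and define
$$S_Y=\Big\{\big(a,e,t,\pi(t\cdot g_{p_Y(a)}(e))\big):\ a\in T,\ e,t\in\mathbb F_q\Big\},\qquad|S_Y|=\alpha L .$$

For $M\subseteq[L]$, let $M_{a,e}\subseteq\mathbb F_q\times\Sigma$ be its slice at $(a,e)$. Call $(a,e)$ *heavy* if $|M_{a,e}|>16Kq=\ell_0q/4$. We attach two levels of lists to $M$.

- If $(a,e)$ is heavy, $\mathcal L_{a,e}$ is empty. Otherwise it consists of all $w\in\mathbb F_q$ such that $(t,\pi(tw))\in M_{a,e}$ for at least $q/2$ values of $t$.
- The list $\mathcal L_a$ consists of all $z\in\mathbb F_N$ such that $g_z(e)\in\mathcal L_{a,e}$ for at least $q/2$ values of $e$.

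These lists are short. The graphs of $t\mapsto\pi(tw)$ for two different $w$ share $\alpha q$ points. If $\mathcal L_{a,e}$ had $\ell_0$ elements, inclusion–exclusion would give
$$|M_{a,e}|>\ell_0q/2-\ell_0^2\alpha q/2=\ell_0q/4,$$
a contradiction. So $|\mathcal L_{a,e}|<\ell_0$.

Likewise, the graphs of two different $g_z$ share fewer than $s$ points. If $\mathcal L_a$ had $\ell$ elements, then
$$\sum_e|\mathcal L_{a,e}|\ge\ell q/2-\ell^2s/2\ge\ell_0q,$$
again a contradiction. So $|\mathcal L_a|<\ell$.

Say that $M$ is *allowed at $i$* if $|M|\le K\alpha L$ and there is $Q\in\mathbb F_N[X,Z]$ with $\deg_XQ<d_0$ and $\deg_ZQ<8\ell$ such that
$$Q(a,z)=0\quad\text{for all }a\in T,\ z\in\mathcal L_a,\qquad Q(i,i^{d_0})\ne0 .\tag{5}$$
This certificate is the interpolation polynomial of Sudan's decoder [27].

**Claim 1.** *If $|M|\le K\alpha L$, then $M$ is allowed at $N/2$ or more indices.*

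*Proof.* The polynomial $Q$ has $8\ell d_0=N/2$ coefficients, and (5) imposes fewer than $\ell|T|=N/4$ homogeneous linear equations. So a nonzero solution exists. Substituting $Z=X^{d_0}$ sends distinct monomials to distinct powers of $X$. Thus $Q(X,X^{d_0})$ is nonzero of degree less than $N/2$, and it has fewer than $N/2$ roots. ∎

**Claim 2.** *If $i\in Y$ and $M$ is allowed at $i$, then $|S_Y\setminus M|\ge\alpha L/16$.*

*Proof.* Suppose not. Then for fewer than $1/8$ of the pairs $(a,e)$, the mask misses more than half of the $q$ points of $S_Y$ in that slice. At most $1/16$ of the pairs are heavy. Hence $g_{p_Y(a)}(e)\in\mathcal L_{a,e}$ for more than $3/4$ of the pairs, and so $p_Y(a)\in\mathcal L_a$ for more than half of the $a\in T$.

It follows that $Q(X,p_Y(X))$ has more than $|T|/2$ roots. Its degree is less than $d_0+8\ell|Y|\le|T|/2$, so it is the zero polynomial. At $X=i$ this gives $Q(i,i^{d_0})=0$, contradicting (5). ∎

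### B.2 The verifier

Let $\chi_1,\dots,\chi_N\in\{\pm1\}^L$ be the first $N$ rows of the Sylvester–Hadamard matrix, and put $h_i=(1+\chi_i)/2$. Distinct strings $h_i$ differ in $L/2$ positions.

Let $\Phi$ be a circuit with three $L$-bit inputs: a mask $M$, a string $h$, and a padded description of a pair $(i,Q)$. It accepts if $h=h_i$, $|M|\le K\alpha L$, and (5) holds.

This circuit can be built with size $O(N\operatorname{polylog}N)$. Each $\mathcal L_{a,e}$ is found by exhaustive search, since $q=O(\log N)$. Each $\mathcal L_a$ is found using Fact A, since $\sqrt{s\ell_0q}<q/2$. The $8\ell$ coefficients of $Q$ as a polynomial in $Z$ are evaluated using Fact B.

Apply Fact C to $\Phi$. Denote the variables of the formula by $z_1,z_2,\dots$, with the mask first and $h$ second. We now let them take real values, and we interpret a negated literal as $1-z_j$. The distance from a real number to $\{0,1\}$ is
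$$d(z)=\sigma(-z)+\sigma(z)-2\sigma(z-\tfrac12)+2\sigma(z-1).$$
For a clause $C$ with literal values $y_1,y_2,y_3$, put
$$\psi_C=\sigma(1-y_1-y_2-y_3)+d(y_1)+d(y_2)+d(y_3).$$

Let $D=\lceil2^{13}\Lambda^2\rceil$, and introduce further real variables $a_{j,l}$ for $j\in[L]$ and $l\in[D]$. Define
$$V_i(z,a)=\operatorname*{avg}_C\psi_C+\frac2L\sum_{j=1}^L|z_{L+j}-h_{i,j}|+\frac2L\sum_{j=1}^L\Big(d(z_j)+\sum_{l=1}^D\sigma(a_{j,l}/D-z_j)\Big).$$
All three terms are nonnegative. Put
$$M(a)=\{j:\ \max_la_{j,l}>D/2\},\qquad\tau=\eta\alpha/128 .$$

**Claim 3.** *If $i\in Y$ and $V_i(z,a)<\tau$, then $|S_Y\setminus M(a)|\ge\alpha L/32$.*

*Proof.* Round $z$ to a nearest Boolean vector $\bar z$. If $\bar z$ violates $C$, each literal of $C$ satisfies $y\le d(y)$, so $\psi_C\ge1$. Hence $\bar z$ violates less than a $\tau$ fraction of the clauses. By Fact C, its input part is within $3\tau L/\eta$ bits of an accepted input, say $(M,h_{i'},(i',Q))$.

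By the second term of $V_i$, the $h$-part of $\bar z$ differs from $h_i$ in fewer than $\tau L$ positions. So $h_i$ and $h_{i'}$ differ in fewer than $4\tau L/\eta=\alpha L/32$ positions. This forces $i'=i$, and $M$ is allowed at $i$.

If $j\in M(a)$ and $\bar z_j=0$, then $d(z_j)=|z_j|$, and the $j$-th summand of the third term exceeds $1/2$. There are fewer than $\tau L$ such $j$. Consequently
$$|M(a)\setminus M|\le\tau L+3\tau L/\eta\le\alpha L/32 .$$
The result now follows from Claim 2. ∎

### B.3 The penalty

The learner can shift every neuron, including those that implement the mask. We therefore give the attacker $D$ ways to mask each position, so that it can choose one that the learner has barely changed.

Position $j$ has $3D+1$ neurons. Their shifts form a vector $\beta_j$, which consists of a scalar $\beta_{j,0}$ and $D$ triples $\beta_{j,l}$. Define
$$G_j=\sigma\Big(\beta_{j,0}-1-\sum_la_{j,l}\Big)+\sum_{l=1}^D\Big[\sigma(a_{j,l}+\beta_{j,l,1})-2\sigma\big(a_{j,l}-\tfrac D2+\beta_{j,l,2}\big)+\sigma(a_{j,l}-D+\beta_{j,l,3})\Big],$$
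and let $G(a,\beta)=(\alpha L)^{-1}\sum_jG_j$. Without shifts, each bracket is nonnegative by convexity of $\sigma$, and it vanishes at $a_{j,l}=D$.

Let $\beta^Y$ have $\beta^Y_{j,l,1}=2/D$ for all $j\in S_Y$ and all $l$, and zeros elsewhere. Then $\|\beta^Y\|^2=4\alpha L/D$.

**Claim 4.** *If $i\in Y$, then $128\,G(a,\beta^Y)+(4/\tau)V_i(z,a)\ge4$ for all $z$ and $a$.*

*Proof.* The shifts only raise neurons with positive coefficients, so every $G_j\ge0$. This settles the case $V_i\ge\tau$.

For $j\in S_Y\setminus M(a)$, the neurons with negative coefficients are inactive, and $\sigma(y)\ge y$ gives
$$G_j\ge\Big(-1-\sum_la_{j,l}\Big)+\sum_l\Big(a_{j,l}+\frac2D\Big)=1 .$$
If $V_i<\tau$, Claim 3 therefore gives $G\ge1/32$. ∎

**Claim 5.** *Suppose that $\|\beta\|^2\le4\Lambda^2\alpha L/D$. For at least $N/2$ indices $i$, there are a Boolean $z$ and a vector $a$ with $\|a\|^2=O(L)$ such that $V_i(z,a)=0$ and $128\,G(a,\beta)\le1/2$.*

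*Proof.* Put $U_j=\sqrt{D+1}\,\|\beta_j\|$. Then
$$|\beta_{j,0}|+\sum_l\|\beta_{j,l}\|\le U_j,\qquad\sum_jU_j^2\le8\Lambda^2\alpha L .$$
The mask $M=\{j:U_j>1\}$ has size at most $K\alpha L$. By Claim 1, it is allowed at $N/2$ or more indices. For each such $i$, let $z$ be a satisfying assignment extending an accepted input $(M,h_i,(i,Q))$.

For $j\in M$, choose $l^*$ minimizing $\|\beta_{j,l}\|$ and set $a_{j,l^*}=D$. Note that $\|\beta_{j,l^*}\|\le U_j/D$. Set every other variable to $a_{j,l}=-\|\beta_{j,l}\|$. Then $V_i(z,a)=0$ and $\|a\|^2\le D^2L+\|\beta\|^2=O(L)$.

A bracket with $a_{j,l}=-\|\beta_{j,l}\|$ is nonpositive, because both of its positive neurons are inactive. If $j\notin M$, it follows that $G_j\le\sigma(U_j-1)=0$.

If $j\in M$, the bracket $l^*$ is at most $\sqrt6\,\|\beta_{j,l^*}\|$. Using $U_j>1$ and $\sigma(U-D)\le U^2/(4D)$, we get
$$G_j\le\sigma(U_j-D)+\sqrt6\,U_j/D\le3U_j^2/D .$$
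Summing over $j$ gives $G\le24\Lambda^2/D\le1/256$. ∎

### B.4 Norms

Consider the function
$$128\,G+(4/\tau)V_i-2\sigma(1).$$
Using $|y|=\sigma(y)+\sigma(-y)$, write its unshifted version as $\sum_\nu t_\nu\,\sigma(\varphi_\nu(z,a))$. Here $\sum_\nu|t_\nu|=O(1)$. Each affine form $\varphi_\nu$ involves $O(1)$ variables, and its coefficients and constant term are $O(1)$. There are $O(N\operatorname{polylog}N)$ neurons and variables.

Give each neuron of $G$ the weight $p_\nu=D/(4\alpha L)$. Give every other neuron the weight $p_\nu=Z_0|t_\nu|$, where the constant $Z_0$ is large enough that
$$\sum_{\nu\text{ outside }G}t_\nu^2/p_\nu\le1/(4\Lambda^2).\tag{6}$$
Then $\sum_\nu p_\nu=O(1)$ and $\sum_\nu t_\nu^2/p_\nu=O(1)$.

Let $y=(z,a)$ be the vector of all variables. Let $\mu_e$ be the total weight of the neurons that involve $y_e$, and discard variables with $\mu_e=0$. Define
$$\xi_e=\sqrt{\mu_e}\,y_e,\qquad\omega_\nu=t_\nu/\sqrt{p_\nu},\qquad(A\xi+b_0+b_i)_\nu=\sqrt{p_\nu}\,\varphi_\nu(y).$$

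The only dependence on $i$ is through the terms $\pm\chi_{i,j}/2$ in the neurons computing $|z_{L+j}-h_{i,j}|$. We put these terms in $b_i$ and all other constants in $b_0$. Those neurons have equal weights, so $b_1,\dots,b_N$ are pairwise orthogonal. The vectors $\omega,b_0,\dots,b_N$ have norm $O(1)$. By Cauchy–Schwarz,
$$\|A\xi\|^2\le O(1)\sum_\nu p_\nu\sum_{e\text{ in }\varphi_\nu}y_e^2=O(1)\sum_e\mu_ey_e^2=O(\|\xi\|^2).$$

Adding $u$ to the pre-activations shifts $\varphi_\nu$ by $u_\nu/\sqrt{p_\nu}$. The shift $\beta^Y$ therefore corresponds to a vector $u_Y$ of norm one. By Claim 4, $F_i(\xi,u_Y)\ge2$ for all $i\in Y$ and all $\xi$.

Now let $\|u\|\le\Lambda$. The induced shifts in $G$ satisfy the hypothesis of Claim 5. By (6), the shifts outside $G$ change the output by at most $1/2$. So for at least $N/2$ indices $i$, some $\xi$ gives
$$F_i(\xi,u)\le\tfrac12+\tfrac12-2=-1 .$$
This $\xi$ has norm $O(1)$. Indeed, $z$ is Boolean and $\sum_e\mu_e=O(1)$, while each $a_{j,l}$ has weight $O(1/L)$ and $\|a\|^2=O(L)$.

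Finally, divide $A$ and $\omega$ by a constant so that both have norm at most $1/2$, and multiply $\xi$ by the same constant. Pad with zeros to make $A$ square. The lemma then holds for a sufficiently large $B$. ∎

## C Proofs of Lemma 4 and Corollary 5

**Proof of Lemma 4.** We use the dual Sudakov inequality [16]: for any norm $\|\cdot\|_X$, the Euclidean unit ball has an $\eta$-net in that norm whose size has logarithm $O((\mathbb E\|g\|_X)^2/\eta^2)$, where $g$ is standard Gaussian.

Apply it to the spectral norm on $m\times m$ matrices and to the Euclidean norm on $\mathbb R^m$. In both cases $\mathbb E\|g\|_X\le2\sqrt m$. We obtain a set $\mathcal N\subseteq\mathcal H(\theta^0,R)$, with $\log|\mathcal N|=O(mR^2/\gamma^2)$, that approximates both layers of every network in the class to within $\gamma/16$. For $\|x\|\le2$,
$$|f_{W,v}(x)-f_{W',v'}(x)|\le2\big(\|W\|\|v-v'\|+\|v'\|\|W-W'\|\big)\le\gamma/2 .$$
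So some member of $\mathcal N$ has positive robust margin almost surely.

The learner returns any member of $\mathcal N$ with positive robust margin on the sample. By a union bound, its robust error exceeds $\varepsilon$ with probability at most $|\mathcal N|e^{-\varepsilon n}$. ∎

**Proof of Corollary 5.** Consider a proper learner that returns a network with robust margin at least $\gamma$ on the sample whenever one exists. Apply the Rademacher margin bound [21] to the functions $\mathsf M_rf$. On every realizable distribution, with probability at least $1/2$,
$$\operatorname{err}_r(\hat f)\le\frac2\gamma\,\mathfrak R_{n,r}+\sqrt{\frac{\log2}{2n}} .$$
On the distribution given by Theorem 2 with $\varepsilon=1/32$, the left side exceeds $1/32$ with probability greater than $1/2$. Since $n$ is large when $c$ is small, $\mathfrak R_{n,r}\ge\gamma/100$.

The bound on $\mathfrak R_{n,0}$ is Lemma 7 for a tree that does not depend on the signs. ∎

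## D Proofs of Lemma 7 and Theorem 6

We use the following chaining bound [24]. Fix a class $\mathcal G$ of $[-1,1]$-valued functions and a tree of depth $T$. Let $\mathcal N(\eta)$ be the least number of real-valued trees such that, for every $g\in\mathcal G$ and every sign sequence, one of them is within $\eta$ of $g(x_t)$ at all times along that sequence. Then
$$\mathbb E\sup_{g\in\mathcal G}\frac1T\sum_t\zeta_tg(x_t)\le\inf_{0<a\le1}\Big(4a+\frac{12}{\sqrt T}\int_a^1\sqrt{\log\mathcal N(\eta)}\,d\eta\Big).\tag{7}$$

**Proof of Lemma 7.** Subtracting the initial network $f^0$ does not change the expectation. We decompose the difference neuron by neuron, as in [8].

Let $w_j^0$ and $\Delta_j$ be the rows of $W^0$ and $W-W^0$. Let $s_j$ be the least positive multiple of $R/\sqrt m$ with $s_j\ge\|\Delta_j\|$. It takes at most $m$ values, and $(\sum_js_j^2)^{1/2}\le2R$. Define
$$g_{j,s,a}(x)=\frac{\sigma(\langle w^0_j,x\rangle+s\langle a,x\rangle)-\sigma(\langle w_j^0,x\rangle)}{s},\qquad\|a\|\le1 .$$
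Then
$$f(x)-f^0(x)=\langle v-v^0,\sigma(W^0x)\rangle+\sum_jv_js_j\,g_{j,s_j,\Delta_j/s_j}(x),\qquad\sum_j|v_j|s_j\le4R .$$

The first term contributes at most $R/\sqrt T$, by orthogonality of martingale differences. The second contributes at most $4R$ times the left side of (7) for $\mathcal G=\{\pm g_{j,s,a}\}$. For fixed $j$, $s$ and $x$, these functions are $1$-Lipschitz in $\langle a,x\rangle$ and bounded by one. It therefore suffices to cover the linear functions.

Fix $a$ and a sign sequence, and start from $\hat a=0$. At time $t$, while $|\langle a-\hat a,x_t\rangle|>\eta$, add $\eta\operatorname{sign}(\langle a-\hat a,x_t\rangle)\,x_t$ to $\hat a$. Each update lowers $\|a-\hat a\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ updates in total.

The list of update times and signs defines a real-valued tree, whose value at time $t$ is $\langle\hat a,x_t\rangle$ after the updates at that time. This tree is $\eta$-accurate along the given sequence. Hence
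$$\mathcal N(\eta)\le2m^2(2T+1)^{1/\eta^2}.$$
Substituting this into (7) with lower limit $1/T$ proves the lemma. ∎

**Proof of Theorem 6.** We use Littlestone's algorithm [18] in its form for partial concepts [1]. For $\mathcal V\subseteq\mathcal H(\theta^0,R)$, let $\dim\mathcal V$ be the largest depth of a tree in the ball of radius $2$ such that every sign sequence admits an $f\in\mathcal V$ with $\zeta_tf(x_t)\ge\gamma$ for all $t$. Set $\dim\emptyset=-1$.

By homogeneity and Lemma 7, such a tree of depth $T$ satisfies $\gamma=O(R\log^{3/2}(2mT)/\sqrt T)$. Thus
$$T^*:=\dim\mathcal H(\theta^0,R)=\tilde O(R^2/\gamma^2).$$

Let $\mathcal V^{x,y}=\{f\in\mathcal V:yf(x)\ge\gamma\}$. Let $h_{\mathcal V}(x)$ be the label $y$ that maximizes $\dim\mathcal V^{x,y}$, with ties resolved as $+1$. For nonempty $\mathcal V$ and $\|x\|\le2$, the two restrictions cannot both have dimension $\dim\mathcal V$, since their trees could then be joined at $x$. So $h_{\mathcal V}(x)\ne y$ implies $\dim\mathcal V^{x,y}<\dim\mathcal V$.

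The learner starts from $\mathcal V=\mathcal H(\theta^0,R)$ and reads the examples in order. If an example $(x,y)$ admits an $x'$ within distance $r$ with $h_{\mathcal V}(x')\ne y$, it replaces $\mathcal V$ by $\mathcal V^{x',y}$. The target $f^*$ is never removed, so there are at most $T^*$ updates. All sets involved are semialgebraic, so these choices can be made measurably.

The learner returns the first predictor that survives
$$n_0=\lceil\varepsilon^{-1}\log(3(T^*+1))\rceil$$
consecutive examples. A predictor with robust error above $\varepsilon$ survives with probability at most $1/(3(T^*+1))$, and at most $T^*+1$ predictors are tried. The learner therefore succeeds with $(T^*+1)n_0=\tilde O(R^2/(\gamma^2\varepsilon))$ examples. ∎
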